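\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calB}{\mathcal B}
\newcommand{\nctd}{\operatorname{NCTD}}
\newcommand{\rtd}{\operatorname{RTD}}
\newcommand{\vc}{\operatorname{VCdim}}
\newcommand{\wcol}{\operatorname{wcol}}

\title{On Collusion-Free Teaching in Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-clashing teaching dimension ($\nctd$) is the number of examples needed by the best collusion-free teacher. It was conjectured to be at most the VC dimension, but it has recently been shown to be quadratic in the worst case. Balls in $K_t$-minor-free graphs have VC dimension at most $t-1$, which leaves their worst-case $\nctd$ somewhere between linear and quadratic in $t$.

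We prove that $O(t\sqrt{\log t}+\log\log r)$ examples suffice to teach the balls of radius at most $r$ in any $K_t$-minor-free graph. This is optimal up to a factor $O(\sqrt{\log t})$ for all $8\le r\le 2^{2^t}$. For graphs of treewidth $w$ we obtain the exact answer, for all radii: every family of balls, restricted to any set of vertices, has $\nctd$ at most $w+1$, and this value is attained for every $w\ge1$. Both upper bounds hold even for recursive teaching. As consequences, we obtain the conjectured inequality for balls in series-parallel graphs, a linear bound in terms of cliquewidth, and a sample compression scheme of size $w+1$.
\end{abstract}

\section{Introduction}

In machine teaching, a teacher who knows the target concept picks a few labeled examples from which a learner must recover it. The number of examples is meaningful only if the two parties cannot use them as an arbitrary code. Goldman and Mathias~\cite{GM} gave the standard criterion that excludes such collusion. Among the batch models that meet it, \emph{non-clashing teaching} uses the fewest examples~\cite{KSZ,FKSSZ}.

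Let $\calC\subseteq 2^X$ be a concept class on a finite domain $X$. A map $T\colon\calC\to2^X$ is \emph{non-clashing} if any two distinct concepts $C,C'$ disagree on some point of $T(C)\cup T(C')$. The least possible value of $\max_C|T(C)|$ is $\nctd(\calC)$.

Our upper bounds hold in the more restrictive model of recursive teaching~\cite{ZLHZ,DFSZ}. A set $T$ \emph{isolates} $C$ in $\calC$ if no other member of $\calC$ agrees with $C$ on $T$. The \emph{recursive teaching dimension} $\rtd(\calC)$ is the least $k$ such that every nonempty subclass has a member that is isolated in it by at most $k$ points. Removing such members one at a time produces a non-clashing map, so $\nctd(\calC)\le\rtd(\calC)$.

\paragraph{Non-clashing teaching and VC dimension.}
Kirkpatrick, Simon and Zilles~\cite{KSZ} asked whether $\nctd(\calC)\le\vc(\calC)$ always holds. For VC dimension $d$, Hu, Wu, Li and Wang~\cite{HWLW} proved $\rtd(\calC)=O(d^2)$. Hanneke and Shaeiri~\cite{HS} and Benevides, da Cunha, Ibiapina and Moura~\cite{BCIM} have now constructed classes with $\nctd(\calC)=\Omega(d^2)$. A bound that is close to linear must therefore use more of the structure of a class than its VC dimension.

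\paragraph{Teaching in graphs.}
Chalopin, Chepoi, Mc~Inerney and Ratel~\cite{CCMR} proposed balls in graphs as a test case. They proved the inequality for trees and interval graphs. For cacti they obtained $\nctd\le4$ against $\vc\le3$, and they pointed to this gap, and to planar graphs, as places where the inequality might fail. For balls of radius one in planar graphs, Bhore, Khazaliya and Mc~Inerney~\cite{BKM} proved $\nctd\le5$. Khazaliya and Kuske~\cite{KK} lowered this to the optimal value two. They also asked about wider graph classes, and about the use of teaching bounds in sample compression.

Their proof is our starting point. It picks a vertex of small degree, which lies in only a few closed neighborhoods, so that one positive example leaves only a few candidates. For larger radii this is no longer possible, since every useful example may lie in a large part of the class.

\paragraph{Balls in minor-free graphs.}
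Unless stated otherwise, $G$ is a finite connected graph with positive edge lengths, and $d$ is its distance function. The ball with center $c$ and finite radius $r\geq0$ is $\{v:d(c,v)\le r\}$. A \emph{ball class} of $G$ is a nonempty family of sets $B\cap X$, where $X\subseteq V(G)$ is fixed and each $B$ is a ball. The balls may have different radii. For an unweighted graph, $\calB(G)$ is the class of all balls on $V(G)$, and $\calB_r(G)$ is the class of those of radius at most $r$. Logarithms are binary.

If $G$ is $K_t$-minor-free, its ball classes have VC dimension at most $t-1$~\cite{CEV,BT}. For treewidth $w$, this gives $w+1$. To our knowledge, the only teaching bounds known for arbitrary radii and arbitrary $t$ or $w$ are those that hold for all concept classes. These are $O(t^2)$ by~\cite{HWLW}, and $O(t\log\log n)$ for $n$-vertex graphs by the bound in terms of Littlestone dimension in~\cite{HS}, with $t=w+2$ in the case of treewidth.

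\paragraph{Our results.}
For treewidth $w$, we show that the largest $\nctd$ and the largest $\rtd$ of a ball class are both exactly $w+1$ (Theorem~\ref{thm:tw}). This gives $\nctd(\calB(G))\le\vc(\calB(G))$ for all graphs of treewidth at most two, and so closes the gap for cacti. It also gives the bound $4k$ for cliquewidth $k$, and a labeled sample compression scheme of size $w+1$.

For $K_t$-minor-free graphs, we prove
\[
\nctd(\calB_r(G))\le\rtd(\calB_r(G))=O\bigl(t\sqrt{\log t}+\log\log (r+2)\bigr),
\]
regardless of the size of $G$ (Theorem~\ref{thm:minor}). The same bound holds for all radii if $r$ is replaced by the treewidth of $G$. The lower bound is $\Omega(t)$ already for $r=8$. We do not know how to remove the doubly logarithmic term. The proof looks for a vertex of small degree in a Voronoi minor of $G$, and uses it to trade many negative examples for a single positive one.

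\paragraph{Organization of the paper.}
Section~\ref{sec:tw} contains the tight bound for treewidth and its consequences. Section~\ref{sec:minor} treats excluded minors. Section~\ref{sec:conclusion} lists what remains open.

\section{Tight Bounds for Treewidth}\label{sec:tw}

\subsection{Teaching with $w+1$ Examples}

In this subsection we also allow directed graphs with nonnegative arc lengths. Then $d(v,x)\in[0,\infty]$ is the distance from $v$ to $x$, while treewidth and connectivity refer to the underlying undirected graph.

\begin{theorem}\label{thm:tw}
Every ball class $\calC$ of a graph or directed graph of treewidth at most $w$ satisfies $\nctd(\calC)\le\rtd(\calC)\le w+1$. For every $w\ge1$, some ball class of an undirected graph of treewidth at most $w$ has $\nctd(\calC)=w+1$.
\end{theorem}

The proof uses a standard vertex order, recalled in Lemma~\ref{lem:order}. Lemma~\ref{lem:key} then uses this order to choose one positive example and at most $w$ negative ones.

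Given a linear order $\prec$ on $V(G)$, let $A_u$ be the component containing $u$ of the subgraph induced by $\{v:v\succeq u\}$. Let $\partial A_u$ be the set of vertices outside $A_u$ that have a neighbor in $A_u$. All of them precede $u$.

\begin{lemma}\label{lem:order}
If $G$ has treewidth at most $w$, then there is an order with $|\partial A_u|\le w$ for all $u$.
\end{lemma}

\begin{proof}
Take a chordal supergraph $G'$ with clique number at most $w+1$. Order its vertices so that the earlier neighbors of each vertex form a clique. For $v\in\partial A_u$, take a $u$--$v$ path in $G'$ that has all its internal vertices after $u$, and as few edges as possible. If it had an internal vertex, the latest one would have two earlier neighbors on the path, and these would be adjacent. Hence $v$ is one of the at most $w$ earlier neighbors of $u$ in $G'$.
\end{proof}

Fix such an order. A \emph{sample} is a pair $(P,N)$ of subsets of $X$ such that some ball contains $P$ and avoids $N$. For $N\subseteq X$ and $x\in X$, put
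\[
\rho_N(v)=\min_{y\in N}d(v,y),\qquad R_N(x)=\{v\in V(G):d(v,x)<\rho_N(v)\},
\]
where $\min\emptyset=\infty$. We use two properties of these regions.
\begin{itemize}
\item[(R1)] If a ball with center $c$ realizes $(P,N)$, then $c\in R_N(x)$ for all $x\in P$.
\item[(R2)] If $R_N(x)$ is nonempty, then it is connected and contains $x$.
\end{itemize}
The first is immediate. For the second, let $v\in R_N(x)$ and let $v'$ lie on a shortest path from $v$ to $x$. Then $d(v',x)=d(v,x)-d(v,v')<\rho_N(v)-d(v,v')\le\rho_N(v')$.

Suppose that $R_N(x)\neq\emptyset$, and let $u$ be its earliest vertex. The \emph{key} of $x$ is $\kappa_N(x)=(u,d(u,x))$, and keys are compared lexicographically. Define
\[
Q(x,N)=\{y\in X:d(u,y)\le d(u,x)\}\ \cup\bigcup_{h\in\partial A_u}\{y\in X:d(h,y)<\rho_N(h)\}.
\]
This set avoids $N$, because $d(u,x)<\rho_N(u)$. Finally, form $N^x\subseteq N$ by taking, for each $h\in\partial A_u$, a point of $N$ that attains $\rho_N(h)$. If $N=\emptyset$, put $N^x=\emptyset$. Then $|N^x|\le w$, and $\rho_{N^x}=\rho_N$ on $\partial A_u$. Keeping the negative example nearest to each vertex of a separator is an idea used by Bourneuf, Hodor, Micek and Rambaud~\cite{BHMR} for sample compression.

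\begin{lemma}\label{lem:key}
Suppose that $R_N(x)\ne\emptyset$. Let $(P',N')$ be a sample with $x\in P'$ and $N^x\subseteq N'$, and suppose that $\kappa_{N'}(x')\le\kappa_N(x)$ for all $x'\in P'$. Then $P'\subseteq Q(x,N)$ and $\kappa_{N'}(x)=\kappa_N(x)$.
\end{lemma}

\begin{proof}
Let $u$ be the earliest vertex of $R_N(x)$. By (R2), $x\in R_N(x)\subseteq A_u$. Every $h\in\partial A_u$ lies outside $R_N(x)$, so
\begin{equation}\label{eq:rho}
\rho_{N'}(h)\le\rho_{N^x}(h)=\rho_N(h)\le d(h,x).
\end{equation}
Thus $R_{N'}(x)$ avoids $\partial A_u$. It is connected and contains $x$, so it lies in $A_u$. Its earliest vertex cannot come after $u$, by the assumption on keys. Hence $\kappa_{N'}(x)=\kappa_N(x)$. Moreover, by (R1), the center $c$ of a ball realizing $(P',N')$ lies in $A_u$.

Now let $x'\in P'$. The region $R_{N'}(x')$ is connected and contains $c$.

\noindent\textit{Case 1: it contains some $h\in\partial A_u$.} Then $d(h,x')<\rho_{N'}(h)\le\rho_N(h)$ by~\eqref{eq:rho}.

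\noindent\textit{Case 2: it avoids $\partial A_u$.} Then it lies in $A_u$. By the assumption on keys, its earliest vertex is $u$, and $d(u,x')\le d(u,x)$.

In both cases, $x'\in Q(x,N)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tw}]
Nonempty subclasses of ball classes are ball classes, so it suffices to isolate one member of $\calC$. We may assume that $\calC\ne\{\emptyset\}$. Among the pairs $(C,x)$ with $x\in C\in\calC$, choose one that maximizes $\kappa_{X\setminus C}(x)$ and, subject to this, minimizes $|C|$. Put $N=X\setminus C$.

Suppose that $C'\in\calC$ contains $x$ and avoids $N^x$. Lemma~\ref{lem:key} applies to the sample $(C',X\setminus C')$. It gives $C'\subseteq Q(x,N)\subseteq C$, and it shows that $(C',x)$ also has the maximum key. By the choice of $C$, we have $C'=C$. So $\{x\}\cup N^x$ isolates $C$.
\end{proof}

For tightness, we use the counting bound of~\cite{KSZ}. If two concepts differ in exactly one point, a non-clashing map must assign that point to one of them. A concept and a point determine at most one such pair. Hence a class with $e$ such pairs has $\nctd(\calC)\ge e/|\calC|$.

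\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tw}]
Let $q>2w$. Take vertices $h_1,\dots,h_w,g$ and an edge $gh_w$ of length $q$. For each $a\in[q]^w$, add two \emph{centers}:
\begin{itemize}
\item $c_a^0$, joined to each $h_i$ by an edge of length $2q+a_i$;
\item $c_a^1$, joined to each $h_i$ with $i<w$ by an edge of length $2q+a_i$, and to $g$ by an edge of length $q+a_w$.
\end{itemize}
For $i\in[w]$ and $j\in[q]$, attach a leaf $x_{i,j}$ to $h_i$ by an edge of length $q+1-j$. Attach a leaf $y$ to $g$ by an edge of length $q+1$. Let $X$ consist of $y$ and all $x_{i,j}$. The graph has a tree decomposition of width $w$, with central bag $\{h_1,\dots,h_w,g\}$ and one further bag for each other vertex together with its neighbors.

A path that starts at a center and passes through another center has length more than $3q$. Hence $d(c_a^b,h_i)=2q+a_i$ for $b\in\{0,1\}$, while $d(c_a^1,g)\le2q$ and $d(c_a^0,g)>3q$. So the ball of radius $3q+1$ around $c_a^b$ contains $x_{i,j}$ exactly when $j\ge a_i$, and contains $y$ exactly when $b=1$.

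These balls give $2q^w$ concepts on $X$, with $2w(q-1)q^{w-1}+q^w$ pairs that differ in one point. Therefore $\nctd\ge w-w/q+1/2>w$.
\end{proof}

Nearly the same lower bound holds when the teacher may use every vertex. Take vertices $h_1,\dots,h_w$ and attach a pendant path with $3q$ edges to each. For each $a\in[q]^w$, join a new vertex $c_a$ to each $h_i$ by a new path with $q+a_i$ edges. This unweighted graph $G$ has treewidth at most $w$. The ball of radius $4q$ around $c_a$ misses exactly the last $a_i$ vertices of the $i$th pendant path, for each $i$. The counting bound, applied to these balls, gives
\begin{equation}\label{eq:lower}
\nctd(\calB_{4q}(G))\ge w(1-1/q).
\end{equation}
For $q>w$, it follows that $\nctd(\calB(G))\ge w$.

\subsection{Consequences}

We begin with the conjectured inequality. Graphs of treewidth at most two include all cacti, outerplanar graphs and series-parallel graphs.

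\begin{corollary}
If $G$ is unweighted and has treewidth at most two, then $\nctd(\calB(G))\le\rtd(\calB(G))\le\vc(\calB(G))$.
\end{corollary}

\begin{proof}
Graphs with at most three vertices are checked directly, so let $G$ have at least four. Singletons and $V(G)$ are balls, so $\vc(\calB(G))\ge2$. If the VC dimension is at least three, Theorem~\ref{thm:tw} applies. Suppose that it is two.

In a nonempty subclass, take an inclusion-maximal member $C$, and a minimal set $T\subseteq C$ that lies in no other member. Then $T$ isolates $C$. By minimality, for each $x\in T$ some ball meets $T$ in $T\setminus\{x\}$. If $|T|\ge3$, these balls, together with $C$ and the singletons, shatter three points of $T$. Hence $|T|\le2$.
\end{proof}

The directed version of Theorem~\ref{thm:tw} also covers dense graphs.

\begin{corollary}
If $G$ is unweighted and has cliquewidth at most $k$, then $\rtd(\calB(G))\le4k$.
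\end{corollary}

\begin{proof}
Take the tree of a $k$-expression of $G$. We build a directed graph on $V(G)$ and on new vertices $a_i^{\uparrow},a_i^{\downarrow}$, one pair for each node $a$ and label $i$.
\begin{itemize}
\item If the leaf $a$ creates $v$ with label $i$, add $v\to a_i^\uparrow$ and $a_i^\downarrow\to v$, of length $0$.
\item If label $j$ at a child $b$ of $a$ becomes label $i$ at $a$ (possibly $i=j$), add $b_j^\uparrow\to a_i^\uparrow$ and $a_i^\downarrow\to b_j^\downarrow$, of length $0$.
\item If $a$ joins the labels $i\ne j$, add $a_i^\uparrow\to a_j^\downarrow$ and $a_j^\uparrow\to a_i^\downarrow$, of length $1$.
\end{itemize}
A directed path between two vertices of $G$ through new vertices goes up, crosses one arc of length $1$, and goes down. It exists exactly when its ends are adjacent in $G$. So distances on $V(G)$ are preserved, and $\calB(G)$ is a ball class of the directed graph.

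Give each node a bag with its $2k$ new vertices, adding $v$ at the leaf that creates $v$. Subdivide each tree edge by a bag with the $4k$ new vertices of its ends. This is a tree decomposition of width at most $4k-1$.
\end{proof}

Next, we turn to compression. A \emph{labeled sample compression scheme} of size $k$ keeps at most $k$ examples of each sample. From these alone, it reconstructs a subset of $X$ that agrees with the whole sample. For treewidth $w$, Bourneuf et al.~\cite{BHMR} gave a scheme of size $O(w\log w)$, with side information, that always reconstructs a ball. The following scheme is smaller, but its output need not be a ball.

\begin{corollary}
Ball classes of graphs of treewidth at most $w$ have labeled sample compression schemes of size $w+1$, without side information.
\end{corollary}

\begin{proof}
Let $(P,N)$ be a sample. If $P=\emptyset$, keep nothing and reconstruct $\emptyset$. Otherwise, choose $x\in P$ with maximum key $\kappa_N(x)$, keep $x$ and $N^x$, and reconstruct $Q(x,N^x)$.

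Let $u$ be the earliest vertex of $R_N(x)$. The region $R_{N^x}(x)$ contains $R_N(x)$ and avoids $\partial A_u$, so its earliest vertex is also $u$. Hence $Q(x,N^x)=Q(x,N)$. This set avoids $N$, and it contains $P$ by Lemma~\ref{lem:key}.
\end{proof}

\section{Near-Linear Bounds for Excluded Minors}\label{sec:minor}

We now allow unbounded treewidth. The main result of this section is the following.

\begin{theorem}\label{thm:minor}
Let $t\ge4$, and let $G$ be $K_t$-minor-free.
\begin{itemize}
\item[(i)] If $G$ is unweighted, then every ball class $\calC$ formed by balls of radius at most $r$ satisfies $\rtd(\calC)=O(t\sqrt{\log t}+\log\log(r+2))$.
\item[(ii)] If $G$ has treewidth $w$, then every ball class $\calC$ satisfies $\rtd(\calC)=O(t\sqrt{\log t}+\log\log(w+2))$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The proof has two parts. Subsection~\ref{sub:sparse} concerns abstract concept classes. It shows that a class with sparse supports has a concept that is easy to isolate, provided that a few examples leave a subclass with no enormous star. Subsection~\ref{sub:balls} verifies both conditions for balls.

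\subsection{Teaching Classes with Sparse Supports}\label{sub:sparse}

Let $\delta\ge1$ be an integer. A class $\calC$ is \emph{$\delta$-sparse} if, for every $S\subseteq X$, there is a graph on $S$ with at most $\delta|S|$ edges in which every nonempty trace $C\cap S$ is connected. Such graphs are called supports, and sparse graphs of this kind were used by Pyrga and Ray~\cite{PR} to construct small $\varepsilon$-nets. Subclasses of a $\delta$-sparse class are $\delta$-sparse. Throughout, we put $f=8\delta$.

The \emph{cell} with positive examples $P$ and negative examples $N$ is
\[
\calC(P,N)=\{C\in\calC:P\subseteq C,\ C\cap N=\emptyset\}.
\]
A set $Z\subseteq X$ is a \emph{star} of a class $\calD$ if every $z\in Z$ has a \emph{witness} $C\in\calD$ with $C\cap Z=\{z\}$. Subsets of stars are stars. Let $\mu(\calD)$ be the largest size of a star of $\calD$. This is a one-sided variant of the star number of Hanneke and Yang~\cite{HY}.

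\begin{theorem}\label{thm:sparse}
Let $\calC$ be $\delta$-sparse, and let $m\ge2$. Suppose that $\calC(P_0,N_0)$ is a nonempty cell with $|N_0|\le f$ and $\mu(\calC(P_0,N_0))\le m$. Then some member of $\calC$ is isolated by at most
\[
|P_0|+40\delta+3\lceil\log\log m\rceil
\]
points. In particular, $\rtd(\calC)\le40\delta+3\lceil\log\log m\rceil$ whenever $\mu(\calC)\le m$.
\end{theorem}

We need two lemmas. Lemma~\ref{lem:fence} replaces many negative examples by one positive example and fewer negative ones. Lemma~\ref{lem:sqrt} uses it to reduce the largest star to roughly its square root, at the price of three positive examples.

Let $N,Z\subseteq X$ be disjoint. A \emph{fence} of $z\in Z$ for $(N,Z)$ is a set $F\subseteq(N\cup Z)\setminus\{z\}$ such that every concept that contains $z$ and avoids $F$ avoids all of $(N\cup Z)\setminus\{z\}$.

\begin{lemma}\label{lem:fence}
Let $\calC$ be $\delta$-sparse, and let $N$ and $Z\ne\emptyset$ be disjoint. Then more than half of the points of $Z$ have a fence for $(N,Z)$ of size at most $f\cdot\max\{1,|N|/|Z|\}$.
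\end{lemma}

\begin{proof}
Take a support on $N\cup Z$ with at most $\delta(|N|+|Z|)$ edges. Traces are connected, so the neighbors of $z$ form a fence of $z$. The degrees of the points of $Z$ sum to at most $4\delta\max\{|N|,|Z|\}$. Hence fewer than half of them exceed $8\delta\max\{1,|N|/|Z|\}$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $\calC$ be $\delta$-sparse, and let $s\ge f$ be an integer with $s^2\ge f(m+f)$. Suppose that $\calC(P_0,N_0)$ is nonempty, $|N_0|\le f$ and $\mu(\calC(P_0,N_0))\le m$. Then there is a nonempty cell $\calC(P,N)$ with $|P|\le|P_0|+3$, $|N|\le f$ and $\mu(\calC(P,N))<s$.
\end{lemma}

As in~\cite{CCT,HWLW}, the proof considers a smallest cell of a certain kind. Here, however, the cell may be defined by far more examples than the teacher can afford. It only has to contain a cell with a short description.

\begin{proof}
Replacing $\calC$ by $\calC(P_0,\emptyset)$, we may assume that $P_0=\emptyset$. Suppose, for a contradiction, that
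\begin{equation}\label{eq:stars}
\text{every nonempty cell $\calC(P,N)$ with $|P|\le3$ and $|N|\le f$ has a star of size $s$.}
\end{equation}
Call a cell $\calC(P,N)$ \emph{cheap} if it is nonempty, $|P|\le2$ and $|N|\le f$.

\smallskip\noindent\textbf{An extremal set of negative examples.}
Consider the sets $M\supseteq N_0$ such that $\calC(\emptyset,M)$ contains a cheap cell as a subclass. The set $N_0$ is one of them. Choose $M$ to minimize $|\calC(\emptyset,M)|$ and, subject to this, $|M|$.

For each $y\in M\setminus N_0$, deleting $y$ from $M$ enlarges the cell, so some concept meets $M$ exactly in $y$. Thus $M\setminus N_0$ is a star of $\calC(\emptyset,N_0)$, and $|M|\le m+f$.

\smallskip\noindent\textbf{The first positive example.}
Let $\calC(P,N)\subseteq\calC(\emptyset,M)$ be cheap. By~\eqref{eq:stars}, it has a star $Z$ of size $s$. Its members avoid $N$ and $M$, so $Z$ is disjoint from both. Apply Lemma~\ref{lem:fence} to $(N,Z)$ and to $(M,Z)$. Some $z\in Z$ has a fence $F_N$ for $(N,Z)$ and a fence $F_M$ for $(M,Z)$ with
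\[
|F_N|\le f,\qquad |F_M|\le f\cdot\max\{1,(m+f)/s\}\le s.
\]
Put $M'=M\cup(Z\setminus\{z\})$. The witness of any other point of $Z$ shows that
\[
\calC(\emptyset,M')\subsetneq\calC(\emptyset,M).
\]

\smallskip\noindent\textbf{The second positive example.}
The cell $\calD=\calC(P\cup\{z\},F_N)$ contains the witness of $z$. By~\eqref{eq:stars}, it has a star $Z'$ of size $s$. Since $F_N$ is a fence, the members of $\calD$ avoid $N\cup(Z\setminus\{z\})$. So they lie in $\calC(P,N)$, and hence avoid $M$ as well. In particular, they avoid $F_M\subseteq M'$, and $Z'$ is disjoint from $F_M$.

Since $|F_M|\le|Z'|$, Lemma~\ref{lem:fence} gives a point $z'\in Z'$ with a fence $F$ for $(F_M,Z')$ of size at most $f$. The cell $\calC(\{z,z'\},F)$ contains the witness of $z'$ in $\calD$, so it is cheap. Its members contain $z'$ and avoid $F$, so they avoid $F_M$. They also contain $z$, so they avoid $M'$.

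Thus $\calC(\emptyset,M')$ contains a cheap cell, contrary to the choice of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $m_j=2f\cdot2^{2^j}$ and $J=\lceil\log\log m\rceil$. Then $m\le m_J$, $m_0=4f$, and
\[
m_j^2=2f\,m_{j+1}\ge f(m_{j+1}+f).
\]
Apply Lemma~\ref{lem:sqrt} with $s=m_{J-1},\dots,m_0$ in turn. We obtain a nonempty cell $\calD=\calC(P,N)$ with $|P|\le|P_0|+3J$, $|N|\le f$ and $\mu(\calD)\le4f$.

Let $C$ be an inclusion-minimal member of $\calD$. Every other member has a point outside $C$. Let $S\subseteq X\setminus C$ be a minimal set that meets all the other members. By minimality, $S$ is a star of $\calD$, so $|S|\le4f$. The set $P\cup N\cup S$ isolates $C$ in $\calC$, and it has at most $|P_0|+3J+5f$ points.

For the last assertion, apply this to each nonempty subclass with $P_0=N_0=\emptyset$.
\end{proof}

\subsection{Teaching Balls}\label{sub:balls}

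Sparse supports for balls come from Voronoi partitions. This construction is known; see~\cite{CEV,BCEJLMP,BC} for closely related minors. We include the short proof.

\begin{lemma}\label{lem:voronoi}
Suppose that every minor $H$ of $G$ has at most $\delta|V(H)|$ edges. Then every ball class of $G$ is $\delta$-sparse.
\end{lemma}

\begin{proof}
Let $\emptyset\neq S\subseteq X$. Assign each vertex $v$ to its nearest point $\sigma(v)\in S$, breaking ties by a fixed order on $S$. Every vertex on a shortest path from $v$ to $\sigma(v)$ is assigned to $\sigma(v)$. So the parts $\sigma^{-1}(y)$ are connected, and contracting them gives a minor $H$ on $S$.

Let $B$ be a ball with center $c$, and let $y\in B\cap S$. Every vertex $v$ on a shortest $c$--$y$ path satisfies
\[
d(c,\sigma(v))\le d(c,v)+d(v,\sigma(v))\le d(c,v)+d(v,y)=d(c,y),
\]
and so $\sigma(v)\in B$. Thus $y$ is joined to $\sigma(c)$ in $H[B\cap S]$.
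\end{proof}

A ball class may have arbitrarily large stars, as the singletons show. We remove them with one positive example and a fence. Let $r\in\{1,2,\dots\}\cup\{\infty\}$. If $r$ is finite, we assume that $G$ is unweighted and that all balls considered have radius at most $r$. In either case, a shortest path from the center of a ball to one of its points has at most $r$ edges.

Given an order $\prec$ on $V(G)$ and a vertex $u$, define two sets.
\begin{itemize}
\item $A_u^r$ consists of the vertices joined to $u$ by a path with at most $2r$ edges that has no vertex before $u$.
\item $H_u^r$ consists of $u$ and the vertices $v\prec u$ joined to $u$ by a path with at most $4r$ edges whose internal vertices all come after $u$.
\end{itemize}
Call the order \emph{$(r,W)$-good} if the following conditions hold.
\begin{itemize}
\item[(G1)] $|H_u^r|\le W$ for all $u$.
\item[(G2)] For every final segment $U$ of the order and every $z\in U$, the vertices joined to $z$ in $G[U]$ by a path with at most $2r$ edges are covered by at most $W$ sets $A_v^r$ with $v\in U$.
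\end{itemize}

\begin{lemma}\label{lem:start}
Suppose that $G$ has an $(r,W)$-good order, and let $\calC$ be a $\delta$-sparse ball class as above. Then there is a nonempty cell $\calD=\calC(P_0,N_0)$ with $|P_0|\le1$, $|N_0|\le f$ and $\mu(\calD)\le2W^2$.
\end{lemma}

\begin{proof}
We may assume that $\calC\ne\{\emptyset\}$. For each $C\in\calC$, fix a ball that defines it, and let $c_C$ be its center. Call a vertex $u$ \emph{rich} if $A_u^r$ contains a star of $\calC$ of size $2W$.

\smallskip\noindent\textit{Case 1: no vertex is rich.}
Take a point $z$ of some concept, and put $\calD=\calC(\{z\},\emptyset)$. Every point of a member of $\calD$ is joined to $z$ by a path with at most $2r$ edges. By (G2) with $U=V(G)$, each star of $\calD$ is covered by at most $W$ sets $A_v^r$. Each of them contains fewer than $2W$ points of the star.

\smallskip\noindent\textit{Case 2: some vertex is rich.}
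Let $u$ be the latest rich vertex, and let $Z\subseteq A_u^r$ be a star of size $2W$. Put $H=H_u^r$ and $U=\{v:v\succ u\}$.

For $S\subseteq X$, call $x\in S$ \emph{exposed in $S$} if there is $C\in\calC$ with $C\cap S=\{x\}$ such that some shortest $c_C$--$x$ path contains a vertex $h\in H$. In that case, every $y\in S$ with $d(h,y)\le d(h,x)$ lies in $C$, so $x$ is the unique point of $S$ nearest to $h$. By (G1), at most $W$ points are exposed in any set $S$.

By Lemma~\ref{lem:fence}, more than $W$ points of $Z$ have a fence for $(\emptyset,Z)$ of size at most $f$. Choose such a point $z$ that is not exposed in $Z$, and let $N_0$ be its fence. The cell $\calD=\calC(\{z\},N_0)$ is nonempty, and all its members meet $Z$ exactly in $z$. Hence, for $C\in\calD$, every shortest $c_C$--$z$ path avoids $H$. In particular $z\ne u$, and so $z\in U$.

Let $S$ be a star of $\calD$. Take $x\in S$ that is not exposed in $S$, and let $C\in\calD$ be its witness. Shortest paths from $z$ to $c_C$ and from $c_C$ to $x$ form a walk that has at most $2r$ edges and avoids $H$.

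We claim that this walk stays in $U$. Otherwise, let $v$ be the first vertex along it that is outside $U$. Since $u\in H$, we have $v\prec u$. Since $z\in A_u^r$, we can prepend a $u$--$z$ path with at most $2r$ edges whose vertices other than $u$ lie in $U$. This gives a $u$--$v$ walk with at most $4r$ edges and all internal vertices in $U$. Thus $v\in H$, a contradiction.

By (G2), the unexposed points of $S$ are therefore covered by at most $W$ sets $A_v^r$ with $v\succ u$. None of these vertices $v$ is rich. Hence $|S|\le W+W(2W-1)=2W^2$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
By the theorem of Kostochka~\cite{Kos} and Thomason~\cite{Tho}, there is an integer $\delta=O(t\sqrt{\log t})$ such that every $K_t$-minor-free graph $H$ has at most $\delta|V(H)|$ edges. By Lemma~\ref{lem:voronoi}, $\calC$ is $\delta$-sparse. If $G$ has an $(r,W)$-good order, then Lemma~\ref{lem:start} and Theorem~\ref{thm:sparse}, applied to each nonempty subclass, give
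\begin{equation}\label{eq:main}
\rtd(\calC)\le40\delta+3\lceil\log\log(2W^2)\rceil+1.
\end{equation}
It remains to find good orders.

For (i), we may assume that $r$ is a positive integer. A vertex $v$ is \emph{weakly $\ell$-reachable} from $z$ if $v$ is the earliest vertex of some $z$--$v$ path with at most $\ell$ edges. Van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich and Siebertz~\cite{HOQRS} proved the following: if $t\ge4$ and $G$ is $K_t$-minor-free, then there is an order in which at most
\[
\binom{\ell+t-2}{t-2}(t-3)(2\ell+1)
\]
vertices are weakly $\ell$-reachable from each vertex. Take $\ell=4r$, and let $W$ be this number.

Every vertex of $H_u^r$ is weakly $4r$-reachable from $u$, which gives (G1). For (G2), consider a $z$--$x$ path in $G[U]$ with at most $2r$ edges. Its earliest vertex $v$ lies in $U$, is weakly $2r$-reachable from $z$, and satisfies $x\in A_v^r$. So the order is $(r,W)$-good. Since $W\le t(8r+1)^{t-1}$, we have $\log\log(2W^2)=O(\log t+\log\log(r+2))$.

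For (ii), take $r=\infty$ and the order of Lemma~\ref{lem:order}. Then $A_u^r=A_u$ and $H_u^r=\{u\}\cup\partial A_u$. The component of $G[U]$ that contains $z$ lies in $A_v$, where $v$ is its earliest vertex. So the order is $(\infty,w+1)$-good.

In both cases, \eqref{eq:main} gives the stated bound.
\end{proof}

The dependence on $t$ is tight up to the factor $\sqrt{\log t}$. Graphs of treewidth at most $t-2$ are $K_t$-minor-free. So~\eqref{eq:lower}, with $w=t-2$ and $q=2$, gives a $K_t$-minor-free graph $G$ with $\nctd(\calB_8(G))\ge(t-2)/2$.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case teaching complexity of ball classes at every treewidth. For $K_t$-minor-free graphs, we determined it up to a factor $O(\sqrt{\log t})$ for all radii from eight to doubly exponential in $t$. Thus balls in such graphs can require $\Omega(t^2)$ examples only if both their radius and the treewidth of the graph are at least $2^{2^{\Omega(t^2)}}$.

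We have not proved a near-linear bound that is independent of both the radius and the treewidth. In our proof, these two parameters enter only through Lemma~\ref{lem:start}, and they affect only the number of positive examples. We also do not know whether the factor $\sqrt{\log t}$ is needed.

Finally, our results do not decide whether $\nctd(\calB(G))\le\vc(\calB(G))$ for every planar graph $G$. This inequality holds for treewidth at most two by Section~\ref{sec:tw}, and its analogue for closed neighborhoods holds by~\cite{KK}.

\end{document}
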